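# MISSING THE GIST: BOTTLENECKS THAT INTERSECTION SIGNATURES CANNOT SEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GIST encoding describes a node pair by counting third nodes according to their distances from both. We ask how far this idea can be pushed toward telling an expander from a graph with a bottleneck. We study a stronger test on unattributed graphs, with exact counts, unlimited radius and depth, and $t$ witness nodes per pair. For every fixed $t$ and $\varepsilon>0$, we construct expanders of maximum degree 3 that the test cannot distinguish from graphs with treewidth $O(n^\varepsilon)$ and a balanced cut of $O(n^\varepsilon)$ edges. The underlying trade-off is optimal up to constants. Fix $t$ and $0<\varphi\le 1/400$, and let $n^\beta$ be, asymptotically, the smallest balanced cut of a graph equivalent to one with maximum degree 3 and edge expansion at least $\varphi$. Then $\beta/(1-\beta)=\Theta(t\varphi)$. The construction applies to GIST itself. The matching guarantee is proved for the stronger test.

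## 1 INTRODUCTION

Graph Transformers learn about topology through structural encodings. *Get the GIST of Graphs with Intersection Signature* (Anonymous) proposes one built from the subgraph features of Chamberlain et al. (2023). Its vector $S_k(u,v)$ counts nodes $w$ by the two distances $d(u,w)$ and $d(w,v)$, up to radius $k$. That paper motivates its architecture by oversquashing and long-range dependence, and its Theorem 3.3 exhibits graphs that GIST separates while other encodings do not.

There are several ways to strengthen GIST. One can remove the radius limit, add layers, let the counts use the current node colors, or replace the single witness $w$ by a tuple. We make all four changes and ask what the resulting test knows about bottlenecks. Our contributions are these:

- **A construction.** For every fixed number $t$ of witnesses, an expander of maximum degree 3 can be equivalent to a graph of treewidth $O(n^\varepsilon)$. With expansion $\Omega(1/\log n)$, the treewidth can be constant.
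- **A matching guarantee.** In bounded degree, every graph equivalent to an expander under the strengthened test has only polynomially large balanced cuts. The exponent matches the construction up to a constant factor in $t\varphi$.
- **A limit for GIST Transformers.** With exact features and no attributes, they cannot approximate edge expansion, minimum balanced cut or treewidth within a factor $o(n/\log n)$, even in maximum degree 3.

## 2 Motivation

**Challenge 1. Hiding a Cut at Unlimited Radius.** A bounded-radius encoding cannot tell one high-girth expander from two. At unlimited radius, a sparse connection between two expanders ordinarily shows up as unusually large distances. We must hide it from the exact distance statistics of every tuple, without using a high-degree node.

**Challenge 2. Excluding a Cut That Colors Do Not Locate.** Both sides of a sparse cut may have the same colors. We therefore cannot simply carry the cut over to an equivalent graph.

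**Observation 1: A Shared Fast Route Makes Distances Local.** Take a cover of a high-girth graph, lengthen its edges, and join its sheets by trees to one fast copy of the base. Long geodesics use the fast copy and forget which sheet they came from. The remaining geodesics lie over a forest, where all covers look alike.

**Observation 2: A Witness Far From the Cut Certifies Its Side.** Every node close to such a witness is on the witness's side. In an expander, chains of typical witnesses join some node to most others. Equivalence transfers these chains, and they cannot all avoid a balanced cut.

## 3 Intersection Signatures with Many Witnesses

**Notation:** Input graphs are simple, connected and unattributed, with $n\ge2$ nodes. *Subcubic* means maximum degree at most 3. Logarithms are base 2. The set $\mathcal N_r(U)$ consists of the nodes within distance $r$ of $U$, and $\partial U$ consists of the edges leaving $U$. Define

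$$\Phi(G)=\min_{0<|U|\le n/2}\frac{|\partial U|}{|U|},\qquad b(G)=\min_{n/3\le |U|\le 2n/3}|\partial U|.$$

We write $\operatorname{tw}(G)$ for treewidth.

### 3.1 The Test

**Definition 3.1 ($t$-witness test).** Let $t\ge1$. The test colors nodes, ordered pairs, and tuples $x=(x_0,\dots,x_{t+1})$. We call $(x_0,x_{t+1})$ the *end pair* of $x$ and the other entries its *witnesses*. Initially all nodes have one color, all pairs have another, and each tuple is colored by its distance matrix $(d(x_i,x_j))_{i,j}$. With an injective hash, each round sets

$$\begin{aligned}
\chi'(x)&=\operatorname{hash}\big(\chi(x),\ \chi(x_0,x_{t+1}),\ \chi(x_0),\dots,\chi(x_{t+1})\big),\\
\chi'(u,v)&=\operatorname{hash}\big(\chi(u,v),\ \{\!\{\chi(x):x_0=u,\ x_{t+1}=v\}\!\}\big),\\
\chi'(u)&=\operatorname{hash}\big(\chi(u),\ \{\!\{(i,\chi(x)):x_i=u\}\!\}\big).
\end{aligned}$$

We write $G\equiv_t H$ if the color histograms agree in every round.

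For $t=1$, the first pair update computes GIST at all radii. Later rounds also exchange colors between pairs and their witnesses, which the original encoding does not do.

### 3.2 How Small a Cut Can Be Hidden

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold for every $t\ge1$.*

1. *For every $0<\varphi\le1/400$ and infinitely many $n$, there are subcubic $n$-node graphs $G\equiv_tH$ with*
$$\Phi(H)\ge\varphi,\qquad b(G),\ \operatorname{tw}(G)\le 4\,n^{\frac{Ct\varphi}{1+Ct\varphi}}.$$
2. *For infinitely many $n$, there are subcubic $n$-node graphs $G\equiv_tH$ with $\Phi(H)\ge 1/(62\log n)$ and $b(G),\operatorname{tw}(G)=O_t(1)$.*

Taking $\varphi=\min\{1/400,\varepsilon/(Ct)\}$ gives the $O(n^\varepsilon)$ example of the abstract.

### 3.3 The Construction Is Optimal

**Theorem 3.3.** *Let $t\ge1$, $\Delta\ge3$ and $0<\varphi\le1$. Suppose $G\equiv_tH$ have $n$ nodes and maximum degree at most $\Delta$, and $\Phi(H)\ge\varphi$.*

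1. *Put $\rho=t\varphi/(2\Delta\log\Delta)$. Then $b(G)$ and $\operatorname{tw}(G)$ are $\Omega_{t,\varphi,\Delta}\big(n^{\rho/(1+\rho)}\big)$.*
2. *For positive constants $c_\Delta,C_\Delta$ depending only on $\Delta$,*
$$\Phi(G)\ge\frac{c_\Delta\,\varphi}{\log n}\;n^{-C_\Delta/(t\varphi)}.$$

Both theorems are proved in Appendix A.

**Corollary 3.4.** *Fix $t\ge1$ and $0<\varphi\le1/400$. Over all subcubic pairs $G\equiv_tH$ with $\Phi(H)\ge\varphi$, as $n\to\infty$, let*
$$\beta=\liminf\frac{\log b(G)}{\log n},\qquad \delta=\limsup\frac{\log(1/\Phi(G))}{\log n}.$$
*Then, with absolute constants,*
$$\frac{t\varphi}{10}\le\frac{\beta}{1-\beta}\le Ct\varphi,\qquad \delta=\Theta\Big(\frac1{1+t\varphi}\Big).$$
*The bounds on $\beta$ also hold with treewidth in place of $b$.*

*Proof.* Combine the two theorems, using $6\log3<10$ and $2/n\le\Phi(G)\le3b(G)/n$. ∎

## 4 Graph Transformers Miss the Bottleneck

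By a *GIST Transformer* we mean any number of GIST attention layers (Anonymous, Definition 4.2) and node-wise maps, followed by a permutation-invariant readout. It receives constant node features, adjacency, and the exact vectors $S_k(u,v)$ for any $k$, which may depend on $n$.

**Corollary 4.1.** *Let $f$ be $\Phi$, $b$ or $\operatorname{tw}$. Suppose a GIST Transformer outputs a number in $[f(G),\,a(n)f(G)]$ on every subcubic $n$-node graph $G$. Then $a(n)=\Omega(n/\log n)$ for infinitely many $n$.*

*Proof.* A layer computes the new feature of $u$ from its old feature and the multiset, over $v$, of the feature of $v$, the adjacency of $(u,v)$, and $S_k(u,v)$. By Lemma A.1 and induction, every feature is a function of the stable color of its node. So graphs $G\equiv_1H$ receive the same output. In Theorem 3.2(2), each of the three parameters differs by a factor $\Omega(n/\log n)$, by $b\ge\Phi n/3$ and fact (F5) below. ∎

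A factor $O(n)$ is achievable knowing only $n$.

**Remark 4.2.** Resistance distance separates the pairs of Theorem 3.2(2) for large $n$. Let $M$ be the resistance matrix and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The Laplacian pseudoinverse is $-\frac12\Pi M\Pi$, so the nonzero Laplacian eigenvalues satisfy
$$4\sum_i\lambda_i^{-2}=\|M\|_F^2-\tfrac2n\|M\mathbf 1\|^2+\tfrac1{n^2}(\mathbf 1^\top M\mathbf 1)^2.$$
One round of resistance-distance refinement determines the right side. By (F3), the left side is $O(n\log^4n)$ for $H$ and $\Omega_t(n^2)$ for $G$. The separation conjectured in Appendix C of the GIST paper thus follows as a by-product, for every fixed $t$.

## 5 Related Works

**Distance encodings.** The closest earlier result is that of Zhang et al. (2023), who show that shortest-path refinement misses cut vertices. They compare one long cycle with two short ones, attached to a common node. Our construction develops this idea of joining the sheets of a cover. It works against tuples of any fixed length, keeps the degree at 3, and makes one graph an expander. Black et al. (2024), Zhang et al. (2024) and Flora et al. (2026) compare distance, walk and spectral encodings by the graphs they distinguish. We know of no earlier counterpart to Theorem 3.3.

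**Parameter gaps within an equivalence class.** Atserias and Dawar (2019) prove such gaps for vertex cover under Weisfeiler–Leman equivalence, and Pikhurko and Verbitsky (2026) do so for domination. Our gap cannot come from pairs that fool 2-FWL, because that test determines the Laplacian spectrum and hence recognizes expanders.

**Techniques.** High girth is a standard obstacle to local tests of conductance (Fichtenberger and Vasudev, 2017), but those tests are not given global distances. Relabeling a cover over a forest is classical (Gross and Tucker, 1987), and moving twists away from the inspected nodes goes back to Cai, Fürer and Immerman (1992). Towers of expanding 2-lifts are due to Bilu and Linial (2006). Averaging over stable color classes is the method of fractional isomorphism; see Grohe et al. (2014).

## 6 Conclusion

For subcubic expanders, the product $t\varphi$ governs how small a cut $t$-witness signatures can miss. No fixed number of witnesses recognizes all expanders. Our results concern exact counts and do not cover information leaked by the randomness of MinHash or HyperLogLog. Theorem 3.3 uses the colors of witnesses, and we leave open whether the original GIST encoding already gives a polynomial guarantee.

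# APPENDIX

## A PROOFS

We use five known facts.

- **(F1)** (Morgenstern, 1994, with $q=2$.) For some $c_0>0$ and infinitely many $N$, there is a connected cubic $N$-node graph with girth at least $c_0\log N$ and second largest adjacency eigenvalue at most $2\sqrt2$.
- **(F2)** (Marcus et al., 2015, Theorem 5.3; Bilu and Linial, 2006, Lemma 3.1.) Every cubic graph has a 2-lift whose adjacency spectrum consists of the original eigenvalues together with new ones, all at most $2\sqrt2$.
- **(F3)** (Cheeger's inequality.) If $\lambda$ is the second smallest Laplacian eigenvalue and degrees are at most $\Delta$, then $\lambda/2\le\Phi\le\sqrt{2\Delta\lambda}$.
- **(F4)** (Leighton and Rao, 1999, Theorem 18.) If $\Phi\ge\varphi$ and degrees are at most $\Delta$, one can simultaneously send a unit of flow between every two nodes, on paths of length $O(\Delta\log n/\varphi)$, with load $O(n\log n/\varphi)$ on each edge.
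- **(F5)** If degrees are at most $\Delta$, then $b(G)\le\Delta(\operatorname{tw}(G)+1)$. Indeed, deleting some bag of an optimal tree decomposition leaves components of size at most $n/2$. These components and the nodes of the bag can be grouped into two parts of size at least $n/3$.

### A.1 Stable Colors

Run the test on $G\equiv_tH$ together until the color partition stops changing. From now on, $\chi$ denotes this stable coloring.

**Lemma A.1.** *Each color occurs equally often in $G$ and $H$. The following hold in both graphs, with the same dependence on colors.*

1. *The color of a tuple determines its distance matrix and the colors of its entries and end pair. In a uniformly random tuple of a given color, each entry, and also the end pair, is uniform on its color class.*
2. *The color of $(u,v)$ determines $d(u,v)$, $\chi(u)$, $\chi(v)$ and every $S_k(u,v)$. The color of $u$ determines, for each pair color, the number of $v$ for which $(u,v)$ has that color.*

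*Proof.* The equal counts are the definition of $\equiv_t$. Stability of the tuple update gives the first sentence of (1). By stability of the other updates, nodes of one color occur equally often in coordinate $i$ of the tuples of a given color, and likewise for end pairs. This gives uniformity.

For (2), the color of $(u,v)$ determines the multiset of colors of the $n^t$ tuples with that end pair. From it we read off $d(u,v)$, $\chi(u)$, $\chi(v)$ and the histogram of $(d(u,w),d(w,v))$, which determines $S_k(u,v)$. Finally, count the tuples with $x_0=u$ and a given end-pair color, and divide by $n^t$. ∎

### A.2 The Construction

Fix integers $L\ge6$ and $m\ge1$, and put $h=Lm$. Let $Y$ be a graph from (F1) with $N$ nodes and girth at least $300mt$. Orient its edges arbitrarily.

Let $T$ be the rooted binary tree of binary words of length at most $h$. Its automorphism group $\Gamma$ is transitive on each level. For $\alpha\in\Gamma^{E(Y)}$, the graph $X_\alpha$ has three parts.

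- **Hub.** There is a node $q_y$ for each $y\in V(Y)$. For each edge $e=(y\to y')$, there is a node $q_e$ adjacent to $q_y$ and $q_{y'}$.
- **Trees.** For each $e$, there is a copy $\{(e,s):s\in T\}$ of $T$ whose root is adjacent to $q_e$.
- **Sheets.** There is a *junction* $(y,a)$ for each $y\in V(Y)$ and $a\in\{0,1\}^h$. For each $e=(y\to y')$ and each $a$, there is a *long path* of length $L$,
$$(y,a),\ (e,a),\ (e,2,a),\ \dots,\ (e,L-1,a),\ (y',\alpha_ea).$$
Its second node $(e,a)$ is a leaf of the tree of $e$.

The nodes $(e,i,a)$ have degree 2 and all others have degree 3. Every $X_\alpha$ is connected, and all have the same node set, of size
$$n=N+(1+3L/2)N2^h.$$

Each node carries a word, which is empty for hub nodes. Its *position* is obtained by forgetting the word but keeping its length. The *core* consists of the $4N$ nodes with the empty word. Each core node is alone in its position.

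Set $\pi(x)=y$ if $x$ is indexed by $y$, or by an edge with tail $y$. An edge of $X_\alpha$ is *crossing* if $\pi$ differs on its ends. Outside the core, the crossing edges are the last edges of the long paths. They are the only edges that depend on $\alpha$.

### A.3 All Twists Are Equivalent

Put $R=4m+8$. Let $Y[y]$ be the subgraph of $Y$ formed by the walks of length at most $R$ that start at $y$.

**Lemma A.2.** *If $\alpha$ and $\alpha'$ agree on $Y[\pi(x)]$, then $d_\alpha(x,x')=d_{\alpha'}(x,x')$ for every node $x'$.*

*Proof.* Call two positions adjacent if some edge joins them. This graph of positions does not depend on $\alpha$. Every node has a neighbor in each position adjacent to its own, so every path of positions lifts from any starting node. Hence the distance from a node to a core node equals the distance between their positions, and is independent of $\alpha$.

Let $P$ be a shortest path from $x$ to $x'$ in $X_\alpha$. By symmetry it suffices to show $d_{\alpha'}(x,x')\le|P|$. If $P$ meets the core, this follows from the previous paragraph.

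Otherwise, let $P$ have $c$ crossing edges. Each is the last edge of its own leaf-to-junction segment, which has length $L-1$ and interior nodes of degree 2. The path $P$ traverses that whole segment unless an end of $P$ is interior to it. Thus $|P|\ge(c-2)(L-1)$.

Every node $z$ is within $L+h+1$ of $q_{\pi(z)}$: walk to a leaf, climb its tree, and take two more steps. Also $d_Y(\pi(x),\pi(x'))\le c$. The route through the hub therefore gives
$$(c-2)(L-1)\le2(L+h+1)+2c.$$
So $c\le(4L+2h)/(L-3)\le R$. All crossing edges of $P$ then lie over $Y[\pi(x)]$, and $P$ is also a path in $X_{\alpha'}$. ∎

An element $g\in\Gamma^{V(Y)}$ acts on nodes by applying $g_{\pi(x)}$ to the word of $x$. This is a position-preserving isomorphism $X_\alpha\to X_{\alpha^g}$, where
$$\alpha^g_e=g_{y'}\,\alpha_e\,g_y^{-1}\qquad\text{for }e=(y\to y').$$
For a subgraph $F\subseteq Y$, call $g$ an *$F$-relabeling from $\alpha$ to $\alpha'$* if $\alpha^g=\alpha'$ on $E(F)$. If $F$ is a forest, we may prescribe $g$ arbitrarily at one node of each component. The equations $g_{y'}=\alpha'_eg_y\alpha_e^{-1}$ then have a unique solution on $F$.

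**Lemma A.3.** *$X_\alpha\equiv_tX_{\alpha'}$ for all $\alpha,\alpha'$.*

*Proof.* **Forests.** Put $K=2R(t+2)$. If $d_Y(y,y')\le K$, fix a shortest path $P(y,y')$ between them. Otherwise let $P(y,y')$ consist of the two isolated nodes.

For a sequence of positions $p=(p_0,\dots,p_{t+1})$, put $y_i=\pi(p_i)$ and
$$F_p=P(y_0,y_{t+1})\cup\bigcup_iY[y_i].$$
The diameter of a connected union of connected graphs is at most the sum of their diameters. So the components of $\bigcup_iY[y_i]$ have diameter at most $K$, and those of $F_p$ have diameter at most $2K$. If $F_p$ contained a cycle, it would contain one of length at most
$$4K+1=32(m+2)(t+2)+1<300mt.$$
Hence $F_p$ is a forest.

Given a $P(y_0,y_{t+1})$-relabeling from $\alpha$ to $\alpha'$, there is an $F_p$-relabeling with the same values at $y_0$ and $y_{t+1}$. Indeed, if $d_Y(y_0,y_{t+1})\le K$, prescribe the value at $y_0$ and use uniqueness along the path. Otherwise the two nodes lie in different components of $F_p$, and we prescribe both values.

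**Types.** We assign types across all the graphs $X_\alpha$.

- The type of a node is its position.
- A pair $(u,v)$ of $X_\alpha$ and a pair $(u',v')$ of $X_{\alpha'}$ have the same type if a $P(\pi(u),\pi(v))$-relabeling from $\alpha$ to $\alpha'$ sends the first to the second. This is an equivalence relation, since relabelings can be composed and inverted.
- The type of a tuple consists of its position sequence, its distance matrix, and the type of its end pair.

An $F_p$-relabeling $g$ is a type-preserving bijection between the tuples with position sequence $p$ in the two graphs. It preserves end-pair types by definition, and Lemma A.2 gives
$$d_\alpha(x_i,x_j)=d_{\alpha^g}(gx_i,gx_j)=d_{\alpha'}(gx_i,gx_j).$$
So every tuple type occurs equally often in the two graphs. The same follows for pair types and node types.

**Refinement.** It remains to show that, in every round, color is a function of type. This holds initially, and the tuple update preserves it.

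Take two pairs of the same type. For each $p$ that begins and ends with their positions, some $F_p$-relabeling sends one pair to the other. It matches their incident tuples with position sequence $p$, preserving types. Taking the union over $p$ shows that the two pairs receive the same multiset.

Now take nodes $u,u'$ of the same position, an index $i$, and a sequence $p$ with that position in coordinate $i$. Since $\Gamma$ is transitive on levels, some $F_p$-relabeling sends $u$ to $u'$. It matches the tuples with sequence $p$ and $x_i=u$ to those with $x_i=u'$, preserving types. So the two nodes also receive the same multiset. ∎

### A.4 One Twist Has a Bottleneck and Another Expands

**Lemma A.4.** *Let $G=X_\alpha$, where every $\alpha_e$ is the identity. Then $b(G)\le3N/2$ and $\operatorname{tw}(G)<4N$.*

*Proof.* There are $(n-4N)/2\ge n/3$ nodes whose word begins with 0. The only edges leaving this set are one edge at the root of each of the $3N/2$ trees.

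For treewidth, index bags by $T$. The root bag is the core. The bag of a word $s$ with parent $s^-$ contains all nodes $(e,s)$ and $(e,s^-)$. Below each leaf $a$, add a bag containing all $(e,a)$ and all $(y,a)$. The remaining nodes are interior to paths with both ends in such a bag, so chains of bags of size 3 cover them. Every bag has at most $4N$ nodes. ∎

**Lemma A.5.** *Some $H=X_\alpha$ has $\Phi(H)\ge1/(62L)$.*

*Proof.* By (F2), there is a tower of 2-lifts $Y=Y_0,Y_1,\dots,Y_h$ whose second largest eigenvalues are at most $2\sqrt2$. Label the nodes of $Y_j$ by $V(Y)\times\{0,1\}^j$, with each lift appending one bit. The edges above $e$ define permutations of the levels of $T$ that respect prefixes, and hence an element $\alpha_e\in\Gamma$. The long paths of $H=X_\alpha$ form a subdivision of $Y_h$. By (F3), $\Phi(Y_h)\ge(3-2\sqrt2)/2>1/12$.

Route every node of $H$ to a junction. A junction stays where it is. Every other node first goes to a leaf $(e,a)$ and then to the adjacent junction, as follows.

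- A node interior to a long path walks back along it to its leaf.
- A non-leaf tree node $(e,s)$ descends to the leaf $(e,s10\cdots0)$.
- The node $q_e$ descends to $(e,0\cdots0)$. The node $q_y$ steps to one adjacent $q_e$ and follows its route.

At most $(L-1)+1+3=L+3$ routes visit a given leaf. All routes that use a given edge visit the same leaf. For example, the edge from the parent of $(e,s)$ to $(e,s)$ is used only on the way to $(e,s0\cdots0)$. So each edge carries at most $2L$ routes, and at most $1+3(L+3)\le5L$ routes end at each junction.

Given a cut, let $U$ be a side containing at most half of the junctions, and let $U_0$ be the set of junctions in $U$. Long paths are edge-disjoint, so $|U_0|\le12|\partial U|$. A route starting in $U$ either ends in $U_0$ or uses an edge of $\partial U$. Hence
$$|U|\le5L|U_0|+2L|\partial U|\le62L|\partial U|.$$
The smaller side of the cut has at most $|U|$ nodes. ∎

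**Proof of Theorem 3.2.** Take $G$ and $H$ from Lemmas A.4 and A.5. They are equivalent by Lemma A.3.

*Item 1.* Let $L=\lfloor1/(62\varphi)\rfloor$, so that $L\ge6$, $L\ge1/(124\varphi)$ and $\Phi(H)\ge\varphi$. For each sufficiently large $N$ in (F1), let
$$m=\Big\lfloor\frac{c_0\log N}{300t}\Big\rfloor\ge\frac{c_0\log N}{600t}.$$
Then $h\ge\log N/(Ct\varphi)$ with $C=74400/c_0$. Thus $n\ge N2^h\ge N^{1+1/(Ct\varphi)}$, which is the required bound on $N$.

*Item 2.* Fix one $Y$ of girth at least $300t$. Take $m=1$ and let $L=h$ grow. Then $N=O_t(1)$ and $L\le\log n$. ∎

### A.5 Transferring a Cut

Assume the hypotheses of Theorem 3.3. Fix a cut $(A,B)$ of $G$ with $b\ge1$ edges. Let $Z$ be the set of their endpoints, so $|Z|\le2b$.

Given an integer $r\ge0$, call a node of $G$ *bad* if its distance from $Z$ is less than $r$. For nodes $u,v,w$ **of $H$**, define:

- $f(w)$, the fraction of the nodes of $G$ with color $\chi(w)$ that are bad;
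- $\sigma(u,v)$, the fraction of the pairs of $G$ with color $\chi(u,v)$ that the cut separates.

Lemma A.1 gives
$$\sum_wf(w)=\#\{\text{bad nodes}\},\qquad\sum_{u,v}\sigma(u,v)=2|A||B|,\qquad\sum_v\sigma(u,v)\ge\min(|A|,|B|).\tag{1}$$
The last bound holds for every $u$. Its left side is the average, over nodes $u'$ of $G$ with color $\chi(u)$, of the number of nodes separated from $u'$.

**Lemma A.6.** *If a tuple $x$ of $H$ satisfies $d(x_i,x_{i+1})\le r$ for $0\le i\le t$, then*
$$\sigma(x_0,x_{t+1})\le\sum_{w\in\{x_1,\dots,x_t\}}f(w).$$

*Proof.* Choose a uniformly random tuple $x'$ of $G$ with color $\chi(x)$. It has the same distance matrix as $x$, including any repeated entries. By Lemma A.1, its ends are separated with probability $\sigma(x_0,x_{t+1})$, and $x'_i$ is bad with probability $f(x_i)$.

A path of length at most $r$ from a node that is not bad uses no cut edge. Every consecutive pair of entries includes a witness. So if no witness is bad, all entries lie on one side. The union bound finishes the proof. ∎

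We also need two standard properties of expanders. For a version of the second, see Chuzhoy and Nimavat (2019, Claim 2.3). Put $\kappa=\varphi/(2\Delta)$.

**Lemma A.7.**

1. *In an $n'$-node graph with degrees at most $\Delta$ and expansion at least $\varphi/2$, every nonempty $U$ has $|\mathcal N_j(U)|>n'/2$ for $j=\lfloor\kappa^{-1}\log(n'/|U|)\rfloor$. Consequently, nonempty sets $U,U'$ are within distance $\kappa^{-1}\log\big(n'^2/(|U||U'|)\big)$.*
2. *If $D\subseteq V(H)$ and $|D|\le\varphi^2n/(18\Delta^2)$, there is a set $W$ disjoint from $D$ with $|W|\ge17n/18$ and $\Phi(H[W])\ge\varphi/2$.*

*Proof.* (1) A set of size at most $n'/2$ grows in one step by a factor of at least $1+\kappa\ge2^\kappa$. If the first claim failed, $\mathcal N_{j+1}(U)$ would have more than $n'$ nodes. The second claim follows because two sets of more than $n'/2$ nodes meet.

(2) Let $Q$ be a largest set disjoint from $D$ such that $|Q|\le n/2$ and at most $\varphi|Q|/2$ edges join $Q$ to $W=V(H)\setminus(D\cup Q)$. The empty set qualifies. Since $\varphi|Q|\le\varphi|Q|/2+\Delta|D|$, we have
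$$|D\cup Q|\le3\Delta|D|/\varphi\le\varphi n/(6\Delta)\le n/18.$$
A nonempty $U\subseteq W$ with $|U|\le n/3$ sends more than $\varphi|U|/2$ edges to $W\setminus U$, since otherwise $Q\cup U$ would qualify. If $n/3<|U|\le n/2$, it sends at least $\varphi|U|-\varphi n/6\ge\varphi|U|/2$. ∎

### A.6 Proof of Theorem 3.3

**Item 1.** Let $(A,B)$ attain $b=b(G)$. Put $\eta=\varphi^2/(108t\Delta^2)$, and choose the least $r\ge0$ with $|\mathcal N_r(Z)|>\eta n$. At most $\eta n$ nodes are then bad, and
$$\eta n<2b\Delta^{r+1}.\tag{2}$$
By (1), the set $D=\{w:f(w)>1/(6t)\}$ has at most $6t\eta n$ nodes. Lemma A.7(2) applies to it and gives a set $W$.

*Step 1: Few balls cover a constant fraction of $H$.* For each $s\in Z$, independently choose a uniform node $s'$ of $H$ with the same color. Let $Z'$ be the set of chosen nodes.

Fix a node $w$ of $H$. By Lemma A.1(2), the number of nodes of a given color within distance $r$ of a node depends only on that node's color, in either graph. Double counting then shows that $\Pr[d(s',w)\le r]$ equals the fraction of the nodes of $G$ with color $\chi(w)$ that lie in $\mathcal N_r(s)$.

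The sum of these probabilities over $s$ is at least the fraction $g(w)\in[0,1]$ of that color class lying in $\mathcal N_r(Z)$. Hence
$$\Pr[w\in\mathcal N_r(Z')]\ge1-e^{-g(w)}\ge g(w)/2.$$
Since $\sum_wg(w)>\eta n$, we can fix $Z'$ with $|Z'|\le2b$ and $|\mathcal N_r(Z')|\ge\eta n/2$.

*Step 2: One ball contains many nodes of $W$.* Put $j=\lfloor\kappa^{-1}\log(2/\eta)\rfloor$, which does not depend on $n$. By Lemma A.7(1), $\mathcal N_{r+j}(Z')$ has more than $n/2$ nodes, so it contains at least $n/3$ nodes of $W$. It is the union of the radius-$r$ balls centered in $\mathcal N_j(Z')$, and there are at most $2b\Delta^{j+1}$ of these. So for some node $z$, the set $U=\mathcal N_r(z)\cap W$ satisfies
$$|U|\ge\frac n{6b\Delta^{j+1}}.$$

*Step 3: A chain of witnesses.* By (1), $\sum_v\sigma(z,v)\ge n/3$. So at least $n/6$ nodes $v$ have $\sigma(z,v)>1/6$. Those lying in $W$ form a set $U'$ of size at least $n/9$. Lemma A.7(1), applied in $H[W]$, gives a path inside $W$ from $U$ to some $v\in U'$, of length
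$$\ell\le\kappa^{-1}\log(54b\Delta^{j+1}).\tag{3}$$

Suppose $\ell\le tr$. Put $x_0=z$. For $0\le i\le t$, let $x_{i+1}$ be the node $\min(ir,\ell)$ steps along the path. Then $x_{t+1}=v$, consecutive entries are within distance $r$, and every witness lies in $W$. Lemma A.6 gives $\sigma(z,v)\le t/(6t)=1/6$, contradicting $v\in U'$.

Therefore $tr<\ell$. Substituting (2) and (3) gives
$$\frac{t\log(n/b)}{\log\Delta}\le\frac{2\Delta}{\varphi}\log b+O_{t,\varphi,\Delta}(1).$$
Equivalently, $\rho\log n\le(1+\rho)\log b+O_{t,\varphi,\Delta}(1)$. This proves the bound on $b(G)$, and (F5) gives the bound on treewidth.

**Item 2.** Let $(A,B)$ be any cut of $G$, with $b$ edges and $0<|A|\le|B|$. Take the flow (F4) in $H$. Let $\ell=O(\Delta\log n/\varphi)$ bound its path lengths, and put $r=\lceil\ell/t\rceil$. At most $2b\Delta^r$ nodes are bad.

On any flow path $P$ from $u$ to $v$, we can place $t$ witnesses with all gaps at most $r$. Lemma A.6 gives $\sigma(u,v)\le\sum_{w\in P}f(w)$. Average this over the flow paths of each pair and sum over pairs of distinct nodes, noting that $\sigma(u,u)=0$. Each node carries total flow $O(\Delta n\log n/\varphi)$, so (1) gives
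$$|A|\,n\le2|A||B|\le2b\Delta^r\cdot O(\Delta n\log n/\varphi).$$
Finally, $\Delta^r\le\Delta\cdot n^{O(\Delta\log\Delta)/(t\varphi)}$. Rearranging gives the stated lower bound on $b/|A|$. ∎
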